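# Capacity of Sensing, Probing, and Transmitting for Energy Harvesting Cognitive Radio Over Low-SNR Rayleigh Fading, Within a Constant per Unit Energy

Claude

*Autonomous unpublished manuscript*

***Abstract*—An energy harvesting secondary user pays, from one battery, to learn whether the band is free and whether its own link is good. This paper determines what that knowledge costs in Shannon capacity. We assume Rayleigh block fading with no prior channel knowledge, a Markov primary user, noisy sensing, and free noiseless feedback. The signal-to-noise ratio is low, and the battery is large compared with the noise, sensing, and arrival energies. First, when sensing must precede probing, we find the capacity per unit energy within an additive constant. The constant does not depend on the battery size, harvest rate, slot length, sensing energy, or number of probing rounds. The number of rounds enters through an iterated logarithm. We then replace the ordering rule by an interference budget that is not too small, and obtain the same accuracy for one probing round and for sufficiently many rounds. For a fixed detector and a weak energy source, sensing first costs only a constant with one round. With sufficiently many rounds, its cost is unbounded when the budget is far above an explicit threshold, while far below that threshold sensing is indispensable. An explicit after-state value function attains these limits, and uses only the mean of the energy distribution.**

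***Index Terms*—Capacity per unit energy, channel probing, cognitive radio, energy harvesting, feedback, spectrum sensing.**

## I. Introduction

A radio with little energy should save it for the rare slots in which the fading is very favorable. A secondary user (SU) must also avoid the slots occupied by primary users (PUs). Neither kind of slot can be recognized for free. Spectrum sensing consumes energy, and so do the pilots that reveal the channel state information (CSI). The more selective the SU is, the more slots it must examine and discard.

Wu, Jiang, and Tellambura [1] modeled this conflict by a protocol in which the SU senses, probes once, and then selects a transmit power. They showed how to control that protocol through an after-state value function. We ask how much information can be delivered when the protocol itself is also open to design.

### A. Related Works

*1) Optimization of a Given Protocol:* Sensing and transmission energies are optimized in [2], and sensing of a Markov channel with harvested energy is studied in [3]. The SU of [4] probes before it senses, whereas [1] imposes the opposite order to protect the PUs. Battery-limited power control over fading is treated in the recent work [5]. These works optimize a prescribed reward, and do not bound the rates of general codes.

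*2) Capacity With Harvested Energy or Peak Limits:* The finite-battery Gaussian channel without fading is solved within a constant gap in [6]. Capacity per unit cost is characterized in [7], and is computed for peak-limited fading without feedback in [8].

*3) Probing With Feedback at Low SNR:* The closest results are those of Borade and Zheng [9] and of Agarwal and Honig [10]. They show that training and feedback achieve about $\ln n$ nats per unit energy at low signal-to-noise ratio (SNR), where $n$ is the coherence length. Pilot power is adapted to correlated fading in [11]. These are achievable rates of particular schemes, with no battery and no PU.

*4) Sequential Search:* Discarding poor candidates after a cheap test is the principle of quickest search [12]. Iterated logarithms are known to govern best-arm identification with few adaptive rounds [13].

### B. Motivations, Problem Statement and Contributions

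The protocol of [1] raises three questions. How much should be invested in sensing and probing (left open, in terms of durations, in [1, footnote 8])? Is one probe per slot enough? Should sensing come first?

A first-order capacity formula cannot answer them, because these choices leave the leading term unchanged. We therefore need upper bounds, valid for all codes, that are accurate to an additive constant. Under the model of Section II and Assumption 1, the contributions are as follows.

1) We determine the capacity under the sensing-before-probing rule, for every number of probing rounds (Theorem 1). The converse allows pilots that carry data, adaptive pilot powers, and signaling by timing.
2) Under an interference budget, we determine the capacity when sensing is optional, compulsory, or absent (Theorem 2). This covers one round and sufficiently many rounds, and it shows when sensing should come first (Corollary 1).
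3) We attain these limits with one feedback bit per pilot and a closed-form after-state value function (Proposition 1).

To our knowledge, no published converse has this accuracy even without the battery and the PU. Our constants are not optimized, so the results describe scaling and are not numerical design rules.

*Notation convention:* Logarithms are natural, $y^+=\max\{y,0\}$, and $\mathrm{KL}$ is relative entropy. $\mathbb E[Y;\mathcal A]$ means $\mathbb E[Y\mathbf 1_{\mathcal A}]$. The letter $c$ denotes a positive constant that may change from line to line. Unless stated otherwise, $c$ and $O(1)$ depend only on the PU transition probabilities and the detector error probabilities.

## II. System Model

The band is free in slot $t$ if $C_t=1$ and busy if $C_t=0$. The process $C_t$ is a Markov chain whose transition probabilities $p_{ij}$ are all positive. A slot carries $n\ge2$ complex symbols,
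$$Y_{t,i}=C_tH_tX_{t,i}+Z_{t,i},\qquad i=1,\dots,n, \tag{1}$$
where all $H_t$ and $Z_{t,i}$ are independent $\mathcal{CN}(0,1)$ variables. Thus a collided symbol is lost and looks like noise. Neither terminal is told $C_t$ or $H_t$. We write $G=|H|^2$.

The energy arrivals $E_t\ge0$ are i.i.d. and bounded, with mean $\mu>0$. The arrival, PU, fading, and noise processes are independent. The battery starts empty and has capacity $B\le\infty$. Its level satisfies
$$b_{t+1}=\min\{b_t+E_t,B\}-s_t-e_S\nu_t\ge0,$$
where $s_t=\sum_i|X_{t,i}|^2$ and $\nu_t$ is the number of sensing operations in the slot.

*Sensing:* One operation costs $e_S>0$ and occupies none of the $n$ symbols. It reports "free" with probability $p_O$ in a free slot and $p_M$ in a busy slot, where $0<p_M<p_O<1$. Given the PU states, the reports are independent of each other and of everything else.

*Probing and Transmitting:* A slot is divided into at most $r+1$ consecutive phases, where $1\le r\le n-1$. At the start of a phase, the SU learns all earlier outputs through noiseless feedback and may sense repeatedly. It then fixes the length and the symbols of the phase. We call $r$ the number of *probing rounds*. The slot structure of [1] has $r=1$, and $r=n-1$ is ordinary symbol-by-symbol feedback.

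*Protection of the PUs:* We consider two requirements.

- **Rule S.** The SU may emit in a slot only if, before the first phase, it has sensed and received a "free" report.
- **Budget $\eta$.** The expected energy emitted in busy slots is at most $\eta\mu$ per slot, on average over the code.

Capacity is the supremum of the rates, in nats per slot, that are attainable with vanishing average error probability. It is denoted by $R^S$ under Rule S, by $R_\eta$ under the budget, and by $R_\eta^S$ under both. For codes that meet the budget and never sense, it is denoted by $R_\eta^N$.

## III. Capacity Characterization

### A. Scales of the Problem

Define
$$L=\ln\Big(1+\frac1\mu\Big),\qquad \ell=\ln\frac{\min\{B,\,n+L\}}{1+\mu},$$
$$K=\min\Big\{B,\ \frac n{\ell^2}+\frac{L+\sqrt{nL}}{\ell}\Big\}.$$
Roughly, $\ell$ is the channel gain worth waiting for, and $K$ is the energy that can be spent efficiently once such a gain is found. Let $\ell_1=\ell$ and $\ell_{i+1}=\max\{1,\ln\ell_i\}$, and put
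$$D=\begin{cases}\ell^2,&r=1,\\ \ell_r,&r\ge2.\end{cases}$$
As $r$ increases, $D$ takes the values $\ell^2,\ \ln\ell,\ \ln\ln\ell,\dots$. It equals $1$ once $r>\log^*\ell$, where $\log^*\ell$ counts the logarithms needed to reduce $\ell$ to at most $1$. Finally, let
$$\theta(\Delta)=\ln\frac K{\mu+\Delta}.$$

*Assumption 1:* We have $\ell\ge\ell_0$, where $\ell_0$ is a sufficiently large constant depending only on $p_{ij},p_O,p_M$. Moreover, $E_t\le B/\ell$, $e_S\le(1+\mu)e^{\ell/4}$, and $e^{-\ell/4}\le\eta\le1$.

A large $\ell$ means that the SNR $\mu/n$ is low and that $B\gg1+\mu$. Assumption 1 is in force throughout. From the definitions,
$$(1+\mu)e^\ell/\ell^2\le K\le(1+\mu)e^\ell\le B. \tag{2}$$
Hence $K\ge e^{\ell/2}$, and
$$0.6\,\ell\le\theta(\Delta)\le\ell\quad\text{whenever } 1\le\Delta\le(1+\mu)e^{\ell/3}. \tag{3}$$

### B. Sensing Before Probing

*Theorem 1:* Given Assumption 1, for every $r$,
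$$\frac{R^S}{\mu}=\ln\frac{K}{\mu+D+\ell e_S}+O(1).$$

*Proof:* See Appendix F. ■

*Remark 1:* The three terms in the denominator are the costs of a limited supply of slots, of probing, and of sensing. Take $\mu\le1$ and a fixed $e_S$. Up to bounded terms, one probe gives $\ln K-2\ln\ell$, two probes give $\ln K-\ln\ell$, and further probes add nothing. If instead $e_S\le1/\ell$, the whole hierarchy $\ln K-\ln D$ appears.

*Remark 2:* The proof also applies, with the sensing step omitted, when $C_t\equiv1$ and $e_S=0$. Let $B=\infty$, $\mu\le1$, and $L\le n/\ell^2$. The block-fading channel then has capacity per unit energy $\ln n-2\ln\ln n+O(1)$ with ordinary feedback, and $\ln n-4\ln\ln n+O(1)$ with one round. This refines the achievable rate $\ln n$ of [9], [10] and supplies matching converses for the channel (1).

### C. The Order of Sensing and Probing

*Theorem 2:* Given Assumption 1, suppose that $r=1$ or $D=1$. Let $x=D/(\eta\ell^2e_S)$. Then
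$$\begin{aligned}
R_\eta/\mu&=\theta\big(D+\ell e_S\ln(1+x)\big)+O(1),\\
R_\eta^S/\mu&=\theta\big(D+\ell e_S\ln(2+x)\big)+O(1),\\
R_\eta^N/\mu&=\theta\big(D+\ell e_S\,x\big)+O(1).
\end{aligned}$$
For all other $r$, the right-hand sides are lower bounds.

*Proof:* See Appendix F. ■

*Corollary 1:* Given Assumption 1, let $\mu\le1$, and allow $O(1)$ to depend also on $e_S$.

i) If $r=1$, then $(R_\eta-R^S_\eta)/\mu=O(1)$.

ii) If $D=1$, then
$$\frac{R_\eta-R_\eta^S}\mu=\big(\ln\min\{\ell,\eta\ell^2\}\big)^++O(1),$$
$$\frac{R_\eta-R_\eta^N}\mu=\ln\frac x{\ln(1+x)}+O(1).$$

*Proof:* Subtract the formulas of Theorem 2. For i), the two arguments of $\theta$ are at least $\ell^2$ and differ by at most $\ell e_S$. For ii), treat $x\le1$ and $x>1$ separately, noting that $x/2\le\ln(1+x)\le x$ in the first case. ■

*Remark 3:* Part i) supports the order chosen in [1] for a single probe. Part ii) shows that with many probes the answer changes at $\eta\asymp\ell^{-2}$. Well above this threshold, the SU should send very weak pilots without sensing. Well below it, sensing is necessary and can be done first.

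## IV. After-State Based Policy

The policy has two parameters, an integer $k\ge0$ and a number $\Delta$ with
$$D+\ell ke_S\le\Delta\le(1+\mu)e^{\ell/3}. \tag{4}$$
Write $\theta=\theta(\Delta)$. If $B=\infty$, replace it by a finite value large enough to preserve $\ell$, $K$, and Assumption 1.

### A. One Attempt

Let $r'\le r$ be the largest index such that $\ell_i\ge e$ for all $i<r'$. Then $\ell_{i-1}=e^{\ell_i}\ge2\ell_i$ for $2\le i\le r'$, so $r'\le1+\log_2\ell$. Also $\ell_{r'}\le eD$. Put $d=n-r'$ and $e_T=K/32$.

An *attempt* with target gain $\vartheta\in[\ell/2,\ell]$ consists of the following steps. It is abandoned at the first failed test.

1) Sense $k$ times. Pass if at least $k(p_O+p_M)/2$ reports say "free".
2) For $i=r',r'-1,\dots,2$, send one pilot symbol of energy $96\ell_i/\ell$. Pass if $|Y|^2\ge6\ell_i$.
3) Send a last pilot symbol of energy $e_P=\ell^2/\vartheta-1$. Pass if $|Y|^2\ge\ell^2$.
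4) Send a *burst* of energy $e_T$ on the remaining $d$ symbols.

The receiver's thresholds do not depend on $\vartheta$, so one feedback bit per pilot suffices. By (2) and (4), an attempt costs at most $B/4$. Let $\kappa=(p_O-p_M)^2/2$.

*Lemma 1:* Condition on any history before the slot, and let $\rho$ be the probability of a burst. Then
$$\rho\ge e^{-\vartheta}/c,\qquad \mathbb E[\min\{CG,\vartheta\}\mid\text{burst}]\ge\vartheta-c.$$
Given $C$, and given that step 1 is passed, the mean pilot energy is at most $cD/\ell$. A busy slot passes step 1 with probability at most $e^{-\kappa k}$, and passes step 3 with probability $e^{-\ell^2}$.

*Proof:* See Appendix A. ■

### B. Coding

Group the slots into frames of $m=\lceil1/\mu\rceil$ slots. A *letter* is a pair $(a,\xi)$, where $a$ is a slot of the frame and $\xi$ is a unit vector in $\mathbb C^d$. Each message is assigned one independent uniform letter per frame. Any attempt in the frame takes place in slot $a$, and its burst is $\sqrt{e_T}\,\xi$. The SU is silent in the other slots. The choice of $a$ is pulse-position signaling, as in [7].

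The receiver does not know in which frames a burst was sent. It gives the letter $(a,\xi)$ the score $|\langle y_a,\xi\rangle|^2$, where $y_a$ holds the last $d$ outputs of slot $a$. Let $\zeta_0$ be the probability, given the outputs, that an independent uniform letter scores at least as much. The weight of the letter is
$$q=\frac12+\frac{\zeta^{1/\ell-1}}{2\ell},\qquad \zeta=\max\{\zeta_0,e^{-\ell K}\}.$$
This is a standard calibration of a $p$-value [14]. For a uniform letter independent of the outputs, $\Pr\{\zeta\le z\}\le z$. Since $z^{1/\ell-1}/\ell$ is decreasing and integrates to $1$ on $[0,1]$, such a letter satisfies
$$\mathbb E[q\mid\text{outputs}]\le1. \tag{5}$$

*Lemma 2:* In a frame with an attempt, given the earlier frames, the true letter satisfies
$$\mathbb E\ln q\ge(\vartheta-c)\rho e_T-\ln2.$$

*Proof:* See Appendix B. ■

### C. Energy Control

The SU keeps an energy account $v\in[0,B]$, initially $0$. Let
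$$\psi(v)=\frac B{B-v+B/\ell}\le\ell.$$
It makes an attempt in a frame if and only if $v\ge B/4$, and uses the target
$$\vartheta=\theta-\ln(1+\psi(v)). \tag{6}$$
By (3), this target lies in $[\ell/2,\ell]$. If $S$ is the energy arriving during the frame and $\tilde S=\min\{S,2B/\ell\}$, the account becomes
$$v'=\min\{v+\tilde S,B\}-(\text{energy spent in the frame}).$$
The account never exceeds the true battery level, because clipping all arrivals before spending can only lose energy. The policy is therefore feasible.

Rule (6) makes the SU less selective as its battery fills. It corresponds to the after-state value function
$$J(v)=(\theta-A_1)v+B\ln(B-v+B/\ell), \tag{7}$$
where $A_1$ is a large constant. We use $J$ in a drift argument of the type in [15].

*Proposition 1:* Given (4), this random code achieves the rate $\mu(\theta(\Delta)-c)$. Its expected emission in busy slots is at most
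$$\Big(\frac{c\,e^{-\kappa k}D}{\ell\Delta}+e^{-\ell}\Big)\mu$$
per slot. It obeys Rule S if $k\ge1$.

*Proof:* See Appendix C. ■

## V. Converse

### A. Information in One Slot

Once the message and the past are fixed, a code reduces to a strategy for the current slot. Let $s$ be the energy it emits and $\nu$ the number of times it senses. We use four expectations:

- $\mathbb E_1$ is conditioned on a free slot;
- $\mathbb E_0$ is conditioned on a busy slot;
- $\mathbb E^h$ is conditioned on a free slot with $H=h$;
- $\mathbb E_*$ is conditioned on a free slot with $G\le1$.

Fix an energy price $\lambda\in[\ell/2,2\ell]$. Following the duality method [16], we bound
$$I=\mathrm{KL}(\text{law of the outputs of a free slot}\,\|\,Q)$$
for a law $Q$ that does not depend on the strategy.

In a free slot, the sensing reports may be drawn in advance, independently of the fading and noise. The next lemma treats them as fixed. Let $\sigma\in\{1,\dots,n,\infty\}$ be such that $\{\sigma=i\}$ is determined by $Y_1,\dots,Y_{i-1}$. Let $s^-$ be the energy emitted before symbol $\sigma$, and let $s^+=s-s^-$.

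*Lemma 3:* There is a law $Q$ with the following property for all strategies and all such $\sigma$. Let $\Gamma=G$. Alternatively, if $\sigma$ is deterministic and $s^+$ is determined by the earlier outputs, let $\Gamma$ be the conditional mean of $G$ given those outputs. Put $j=\lceil(\Gamma-\lambda)^+\rceil$. Then
$$I\le\mu+\mathbb E_1[Gs^-]+\mathbb E_1[\min\{\Gamma,\lambda\}s^+]+cK\,\mathbb E_1[j^3;\sigma\le n].$$

*Proof:* See Appendix D. ■

### B. The Cost of Finding a Good Slot

Define the surplus $\Lambda=I-\mu-\lambda\mathbb E_1s$. A strategy can earn a surplus on good channels only by also spending energy on poor ones.

*Lemma 4:* Every strategy satisfies the following.

a) $\Lambda\le cKe^{-\lambda}$, and $\Lambda\le0$ if the strategy never emits.

b) If $r=1$, let $e_1$ be the energy of the first phase and $f=\min\{1,e_1/\ell\}$. Then $\Lambda\le(cKe^{-\lambda}-\ell^2/c)\,\mathbb E_*f$.

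c) For any $r$, let $f=\min\{1,\ell s\}$. Then $\Lambda\le(cKe^{-\lambda}-1/c)\,\mathbb E_*f$.

d) If $r\ge2$ and $D\ge40$, then $\Lambda\le(cKe^{-\lambda}/D-1/c)\,\lambda\mathbb E_*s$.

Likewise, a strategy that probes free slots must either sense or disturb busy ones.

*Lemma 5:* Take $f$ from part b) if $r=1$, and from part c) if $D=1$. For every $M\ge e^2$,
$$\mathbb E_*f\le\frac{2M\ell}D\,\mathbb E_0s+\frac{c\,\mathbb E_1\nu}{\ln M-1}.$$

*Proofs:* See Appendix E. ■

## VI. Conclusions

For Rayleigh block fading under Assumption 1, we found the capacity per unit energy of a sense-first energy harvesting link within an additive constant. We also found the price of the sense-first rule under an interference budget, for one probing round and for sufficiently many rounds. With a fixed detector and a weak source, the order used in [1] is sound for a single probe, but a second probe yields an unbounded gain.

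The following scenarios remain open.

*Intermediate numbers of rounds:* When $r\ge2$ and $D>1$, we do not claim that the lower bounds of Theorem 2 are tight. Sensing between two pilots may help.

*Other fading laws:* Our policy needs little knowledge of the energy law, but it relies on the Rayleigh tail. An unknown fading law, as in [1], would require learning the thresholds.

## Appendix A: Proof of Lemma 1

Define the output of every pilot whether or not that pilot is sent. By Hoeffding's inequality, a busy slot passes step 1 with probability at most $e^{-\kappa k}$. A free slot passes with probability at least $1-e^{-\kappa}$, and surely if $k=0$. The slot is free with probability at least $\min\{p_{01},p_{11}\}$.

*Pilot energy.* Given $C$, each output in step 2 is centered Gaussian with variance at most $2$. Test $i$ is therefore passed with probability at most $e^{-3\ell_i}=\ell_{i-1}^{-3}$. Since $e_P\le2\ell$, the mean pilot energy for $r\ge2$ is at most
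$$\frac{96\ell_{r'}}\ell+\sum_{i=2}^{r'-1}\frac{96}{\ell\,\ell_i^2}+\frac2{\ell^2}\le\frac{cD}\ell.$$
For $r=1$, it is at most $2\ell=2D/\ell$.

*Last pilot.* Let $\mathcal F$ be the event that the test of step 3 is passed. In a busy slot, it has probability $e^{-\ell^2}$. In a free slot, the output has variance $\ell^2/\vartheta$, so $\mathcal F$ has probability $e^{-\vartheta}$.

Given that output in a free slot, write $H=\hat H+\varepsilon$ with $\varepsilon\sim\mathcal{CN}(0,1/(1+e_P))$. We have $1+e_P\ge\vartheta$, and on $\mathcal F$,
$$|\hat H|^2=\frac{e_P|Y|^2}{(1+e_P)^2}\ge\vartheta-1.$$
Thus $(\vartheta-G)^+\le1+2\sqrt\vartheta|\varepsilon|$, whose mean is at most $3$. In particular, $\Pr\{G\ge\vartheta/2\mid\mathcal F,C=1\}\ge1/2$.

*Bursts.* Given $C=1$ and $H$ with $G\ge\vartheta/2\ge\ell/4$, pilot $i$ arrives with amplitude at least $2\sqrt{6\ell_i}$. It then fails with probability at most $e^{-6\ell_i}$, independently of $\mathcal F$. These failure probabilities sum to less than $1/2$, so $\rho\ge e^{-\vartheta}/c$. Finally,
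$$\mathbb E[(\vartheta-CG)^+;\text{burst}]\le3e^{-\vartheta}+\vartheta e^{-\ell^2}\le c\rho,$$
which gives the bound on the conditional gain. ■

## Appendix B: Proof of Lemma 2

Condition on the true letter $(a,\xi)$, on $C$ and $H$, and on a burst. Let $U=|\langle y_a,\xi\rangle|^2$ and $V=\|y_a\|^2-U$. Then $V$ is a sum of $d-1$ independent unit exponentials. Put $u=\vartheta e_T$ and $U'=\min\{U,u\}$.

An independent letter in slot $a$ scores at least $U$ with probability $(1+U/V)^{-(d-1)}$, read as $1$ if $d=1$. In any other slot, this probability is $e^{-U}$ after averaging over the noise. Since $u\le\ell K$, Jensen's inequality gives
$$\mathbb E[\ln(1/\zeta)\mid U,V]\ge T-\ln3,$$
where
$$T=\min\{U',\ \ln m+(d-1)\ln(1+U/V)\}\ge0.$$

We claim that
$$\mathbb ET\ge\mathbb EU'-3u/\ell-\ln2. \tag{8}$$
If $u\le\ln m$, then $T=U'$ and (8) holds.

Otherwise, $L\le\ln m+\ln2\le2u$. Since $32u\le\ell K\le n/\ell+L+\sqrt{nL}$, either $15u\le n/\ell$ or $15u\le\sqrt{nL}$. In both cases,
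$$n\ge u,\qquad u^2/n\le u/\ell+L.$$
As $u\ge e^{\ell/2}$, we get $d-1\ge n/2\ge\ell^3$. By Chebyshev's inequality, $V\le(d-1)(1+1/\ell)$ except with probability at most $1/\ell$. When this bound on $V$ holds, $\ln(1+z)\ge z-z^2/2$ yields
$$(d-1)\ln(1+U/V)\ge U'-u/\ell-u^2/n\ge U'-2u/\ell-L.$$
Hence $T\ge U'-2u/\ell-\ln2$. On the exceptional event, $T\ge U'-u$. This proves (8).

Next, $U=|\sqrt{e_T}\,CH+Z|^2$ with $Z\sim\mathcal{CN}(0,1)$. Therefore
$$U'\ge e_T\min\{CG,\vartheta\}-2\sqrt u\,|Z|.$$
Both $u/\ell$ and $\sqrt u$ are at most $ce_T$. Averaging with Lemma 1 gives
$$\mathbb E[\ln(1/\zeta)\mid\text{burst}]\ge(\vartheta-c)e_T.$$

We always have $\ln q\ge-\ln2$. On a burst, use instead $\ln q\ge(1-1/\ell)\ln(1/\zeta)-\ln(2\ell)$. The lemma follows because $\vartheta\le\ell$ and $\ln\ell\le e_T$. ■

## Appendix C: Proof of Proposition 1

Condition on the earlier frames and write $\psi=\psi(v)$. Note that $1\le m\mu\le\mu+1\le\mu+\Delta$. The function $J$ is concave, with $J'(v)=\theta-A_1-\psi(v)\le\ell$.

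### A. Value Gained by Harvesting

If $S>2B/\ell$, then $S-E_t\ge B/\ell$ for every slot $t$ of the frame. Hence
$$S-\tilde S\le\frac\ell B\sum_{t\ne t'}E_tE_{t'}.$$
Taking expectations and using (2) gives $\mathbb E\tilde S\ge(1-1/\ell)m\mu$.

For $0\le y\le\min\{2B/\ell,B-v\}$, we have $\psi(v+y)\le3\psi$. Also, $v+\tilde S>B$ forces $3\psi\ge\ell\ge\theta$. Thus, with or without overflow,
$$J(\min\{v+\tilde S,B\})-J(v)\ge(\theta-A_1-3\psi)\tilde S.$$
The mean of the right side is at least $(\theta-A_1-1-3\psi)m\mu$.

### B. Value Lost by Spending

By concavity, spending $y$ after the harvest lowers $J$ by at most $J(v)-J(v-y)$. Since $e_T\le B$,
$$J(v)-J(v-e_T)=(\theta-A_1)e_T-B\ln(1+\psi e_T/B)\le(\vartheta-A_1)e_T.$$
Sensing and pilots cost at most $c\Delta/\ell$ on average, by Lemma 1 and (4). The mean loss in an attempt is therefore at most $(\vartheta-A_1)\rho e_T+c\Delta$.

### C. Rate

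Combine these bounds with Lemma 2. In a frame with an attempt,
$$\begin{aligned}\mathbb E[\ln q+J(v')-J(v)]\ge{}&(\theta-A_1-2-3\psi)m\mu\\&+(A_1-c)\rho e_T-c\Delta,\end{aligned}$$
where $c$ does not depend on $A_1$. Lemma 1 and (6) give
$$\rho e_T\ge(1+\psi)(\mu+\Delta)/c. \tag{9}$$
Choose $A_1$ so large that $(A_1-c)\rho e_T\ge3\psi m\mu+c\Delta$.

In a frame without an attempt, $\psi\le4/3$, nothing is spent, and $\ln q\ge-\ln2$. Hence every frame satisfies
$$\mathbb E[\ln q+J(v')-J(v)]\ge(\theta-A_1-6)m\mu.$$

Both $\ln q$ and $J$ are bounded. By the Azuma–Hoeffding inequality, over $F$ frames the true message satisfies
$$\sum\ln q\ge(\theta-A_1-7)m\mu F$$
with probability tending to $1$. The decoder searches for a unique message with this property.

The letters of a wrong message are independent of the outputs. By (5) and Markov's inequality, such a message passes with probability at most $\exp\{-(\theta-A_1-7)m\mu F\}$. The union bound shows that the rate $(\theta-A_1-8)\mu$ is achievable.

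### D. Interference

By Lemma 1, the mean energy that an attempt emits into a busy slot is at most
$$ce^{-\kappa k}D/\ell+e_Te^{-\ell^2}.$$
By (9) and $\rho\ge e^{-\ell}/c$, this is at most $\big(ce^{-\kappa k}D/(\ell\Delta)+e^{-\ell}\big)\rho e_T$. The total mean burst energy cannot exceed the total mean harvest, which gives the stated bound.

For $k\ge1$, passing step 1 requires a "free" report, so Rule S holds. ■

## Appendix D: Proof of Lemma 3

Put
$$\pi=\frac{\mu}{1+2\mu},\qquad L'=\ln\frac n\pi\ge1,\qquad \tau=\frac1\lambda+\min\{1,\sqrt{L'/n}\}\le2.$$
Let $Q_0$ be the law of pure noise. Let $Q_{i,j}$ have independent centered complex Gaussian coordinates, of variance $1$ before symbol $i$ and of variance $1+j\tau$ from symbol $i$ on. Define
$$Q=(1-\pi)Q_0+\frac\pi n\sum_{i=1}^n\sum_{j\ge1}2^{-j}Q_{i,j}.$$

Let $P_H$ be the output density given $H$. By convexity, $I\le\mathbb E_1\ln(P_H/Q)$. Also, $\mathbb E_1\ln(P_H/Q_0)=\mathbb E_1[Gs]$ and $-\ln(1-\pi)\le\mu$.

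If $K=B$, use $Q\ge(1-\pi)Q_0$. The claim follows from
$$\mathbb E_1[Gs^+]=\mathbb E_1[\Gamma s^+]\le\mathbb E_1[\min\{\Gamma,\lambda\}s^+]+B\,\mathbb E_1[j;\sigma\le n].$$

Now let $K<B$. On the event $\{\sigma\le n,\ j\ge1\}$, set
$$\delta=1-\frac\lambda\Gamma,\qquad w=\delta\,\frac{1+j\tau}{j\tau}.$$
Elsewhere, set $\delta=w=0$. Since $\Gamma/\lambda\le1+j\tau$, we have $w\le1$. Since $\delta\le j/\lambda$, we have $w\le3j/(\lambda\tau)$.

The density $Q$ dominates each of its terms, and hence any weighted geometric mean of two of them. So, pointwise,
$$\ln\frac{P_H}Q\le\mu+\ln\frac{P_H}{Q_0}+w\Big(L'+j+\ln\frac{Q_0}{Q_{\sigma,j}}\Big),$$
where
$$\ln\frac{Q_0}{Q_{\sigma,j}}=\sum_{i\ge\sigma}\Big(\ln(1+j\tau)-\frac{j\tau}{1+j\tau}|Y_i|^2\Big).$$

On $\{\sigma\le i\}$, the variables $w$ and $j$ are determined by $H$ and the outputs before symbol $i$. Given those, $|Y_i|^2$ has mean $1+G|X_i|^2$. Using $\ln(1+z)-z/(1+z)\le z^2/2$, we obtain
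$$I\le\mu+\mathbb E_1[Gs^-]+\mathbb E_1[(1-\delta)Gs^+]+\mathbb E_1\big[w(L'+j+nj^2\tau^2/2)\big].$$

For either choice of $\Gamma$, the third term equals $\mathbb E_1[\min\{\Gamma,\lambda\}s^+]$. The quantity inside the last expectation vanishes if $\sigma=\infty$. Otherwise it is at most
$$cj^3\Big(\frac{L'}{\lambda\tau}+\frac{n\tau}\lambda\Big)\le cj^3\Big(\frac n{\ell^2}+\frac{L'+\sqrt{nL'}}\ell\Big).$$
This is at most $cj^3K$, because
$$L'\le L+\ln(2n),\qquad \frac{\sqrt{n\ln(2n)}}\ell\le\frac n{\ell^2}+\ln(2n),$$
and $\ln(2n)\le n/\ell^2+\ln(2\ell^2)\le2K$. ■

## Appendix E: Proofs of Lemmas 4 and 5

We use two change-of-measure inequalities. For equivalent laws $P,P'$, a function $0\le f\le1$, and $M>e$,
$$\mathbb E_Pf\le2\mathbb E_{P'}f+2\,\mathrm{KL}(P'\|P), \tag{10}$$
$$\mathbb E_Pf\le M\,\mathbb E_{P'}f+\frac{\mathrm{KL}(P\|P')}{\ln M-1}. \tag{11}$$
For (10), apply the $L^2$ triangle inequality to $\sqrt{fP}$ and $\sqrt{fP'}$, and use $\int(\sqrt P-\sqrt{P'})^2\le\mathrm{KL}(P'\|P)$. For (11), put $z=dP/dP'$ and note that
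$$\mathrm{KL}(P\|P')=\mathbb E_{P'}[z\ln z-z+1]\ge(\ln M-1)P\{z>M\}.$$

We apply them to records of adaptively stopped observations. By the chain rule, the divergence between two laws of such a record is the expected sum of the divergences of its observations. Between fading values $h$ and $h'$, an output contributes $|h-h'|^2|X_i|^2$.

For Lemma 4, it suffices to fix the sensing reports and then average. Indeed, $I$ is convex in the output law, and all other terms are expectations.

### A. Proof of Lemma 4, Parts a) and b)

For a), apply Lemma 3 with $\Gamma=G$ and $\sigma=1$, and use $\mathbb E_1j^3\le ce^{-\lambda}$. If the strategy never emits, take $\sigma=\infty$.

For b), let $\sigma$ be the start of the second phase, or $\infty$ if there is none. Let $\Gamma$ be the posterior mean of $G$ after the first phase. If $e_1=0$, then $\Gamma=1$ and $\Lambda\le0$.

Otherwise, $\Gamma$ equals $1/(1+e_1)$ plus an exponential variable of mean $e_1/(1+e_1)$. Therefore
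$$\mathbb E_1j^3\le c\Pr\{\Gamma>\lambda\}=c\,e^{-\lambda}e^{-(\lambda-1)/e_1}\le c\,e^{-\lambda}f.$$
Since $\mathbb E_1[Gs^-]=e_1$, Lemma 3 gives $\Lambda\le cKe^{-\lambda}f-(\lambda-1)e_1$. Now use $e_1\ge\ell f$, and note that $f$ does not depend on $H$.

### B. Proof of Lemma 4, Part c)

Suppose that $\sigma$ and a variable $f\ge0$ satisfy $\mathbf 1\{\sigma\le n\}\le f$ and $s^-\le Kf$. Apply Lemma 3 with $\Gamma=G$, and use $G\le\min\{G,\lambda\}+j$. This gives
$$\Lambda\le cK\,\mathbb E_1[j^3f]-(\lambda-1)(1-e^{-1})\,\mathbb E_*s. \tag{12}$$

For c), let $\sigma$ be the first symbol whose energy would bring the total above $1/\ell$. Then $f=\min\{1,\ell s\}$ is determined by the record before $\sigma$. Also $s^-\le f/\ell$, so (12) applies.

Here and in part d), take $|h|^2\ge\lambda$ and $|h'|\le1$, so that $|h-h'|^2\le2|h|^2$. By (10),
$$\mathbb E^hf\le(2+4|h|^2/\ell)\,\mathbb E^{h'}f.$$
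Average over $h'$ and integrate over $h$ to get $\mathbb E_1[j^3f]\le ce^{-\lambda}\mathbb E_*f$. Insert this and $s\ge f/\ell$ into (12).

### C. Proof of Lemma 4, Part d)

Set $a_i=\ell_{r+1-i}/40$ for $1\le i\le r$, and $a_{r+1}=e^{\ell/2}$. Since $D\ge40$, we have $a_1=D/40\ge1$ and $r\le1+\log_2\ell\le\lambda/2$. Moreover,
$$\tfrac12\ln a_{i+1}-1\ge8a_i. \tag{13}$$
For $i<r$, this holds because $\ln a_{i+1}=40a_i-\ln40$. For $i=r$, it reads $\ell/4-1\ge\ell/5$. From (13), $a_{i+1}\ge4a_i$ and $\sqrt{a_{i+1}}\ge2^ia_1$.

Let $e_i$ be the energy of phase $i$, taken as $0$ if that phase does not occur. Let $\sigma$ be the start of the first phase with $\lambda e_i>a_i$. Define
$$g_i=\min\{1,\lambda e_i/a_i\}\,\mathbf 1\{\lambda e_{i'}\le a_{i'}\text{ for all }i'<i\},\qquad f=\sum_{i=1}^{r+1}g_i.$$
Then $\mathbf 1\{\sigma\le n\}\le f$ and $s^-\le a_{r+1}f/\lambda\le Kf$, so (12) applies.

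Put
$$\omega=\lambda\mathbb E^{h'}s,\qquad\alpha=\frac{|h|^2}\lambda\ge1,\qquad z_i=\frac1{a_i}\sum_{i'\le i}a_{i'}\mathbb E^hg_{i'}.$$
The variable $g_{i+1}$ is determined by the outputs of phases $1,\dots,i$ that precede $\sigma$. The divergence of this record under $h$ from its law under $h'$ is at most $2\alpha a_iz_i$.

Apply (11) with $M=\sqrt{a_{i+1}}$. Using (13) and $\mathbb E^{h'}g_{i+1}\le\omega/a_{i+1}$, we get
$$\mathbb E^hg_{i+1}\le\frac\omega{\sqrt{a_{i+1}}}+\frac{\alpha z_i}4.$$
Consequently,
$$z_{i+1}\le\frac{z_i}4+\mathbb E^hg_{i+1}\le\frac\alpha2z_i+\frac{2^{-i}\omega}{a_1}.$$

Since $e_1$ is deterministic, $z_1\le\omega/a_1$. By induction, $z_i\le i(\alpha/2)^{i-1}\omega/a_1$. Summing, and using $r\le\lambda/2$,
$$\mathbb E^hf\le\sum_{i=1}^{r+1}z_i\le\frac{4\alpha^r\omega}{a_1}\le\frac{160\,\omega}D\,e^{(|h|^2-\lambda)/2}.$$
The integral $\int_0^\infty\lceil y\rceil^3e^{-y/2}dy$ is finite. Averaging over $h'$ and integrating over $h$ therefore gives $\mathbb E_1[j^3f]\le ce^{-\lambda}\lambda\mathbb E_*s/D$. Insert this into (12). ■

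### D. Proof of Lemma 5

The sensing reports are now random. In both cases, $0\le f\le\min\{1,\ell s/D\}$.

If $r=1$, then $f$ is determined by the reports obtained before the first phase. If $D=1$, it is determined by the reports and outputs obtained before the symbol $\sigma$ of part c), and the symbols in that record carry energy at most $f/\ell$.

Compare the law of the relevant record in a free slot with $H=h'$, where $|h'|\le1$, to its law in a busy slot. Each report contributes a constant to the divergence, and each output contributes $|h'|^2|X_i|^2$. The divergence is thus at most $c\,\mathbb E^{h'}\nu+\mathbb E^{h'}f/\ell$. By (11) and $\ln M-1\ge1$,
$$\Big(1-\frac1\ell\Big)\mathbb E^{h'}f\le\frac{M\ell}D\,\mathbb E_0s+\frac{c\,\mathbb E^{h'}\nu}{\ln M-1}.$$
Average over $h'$, and use $\mathbb E_*\nu\le2\mathbb E_1\nu$. ■

## Appendix F: Proofs of Theorems 1 and 2

Write the argument of $\theta$ in the claimed formula as $\Delta=D+\Delta_S$. Thus $\Delta_S/(\ell e_S)$ equals $1$, $\ln(1+x)$, $\ln(2+x)$, or $x$. In every case,
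$$1\le\Delta\le D+\ell e_S+\frac D{\eta\ell}\le3\ell(1+\mu)e^{\ell/4}.$$

### A. Lower Bounds

Choose $k$ as follows.

- For $R^S$, take $k=1$.
- For $R_\eta$, take $k=0$ if $x\le1$, and $k=\lceil\kappa^{-1}\ln(1+x)\rceil$ otherwise.
- For $R^S_\eta$, take $k=\lceil\kappa^{-1}\ln(2+x)\rceil$.
- For $R_\eta^N$, take $k=0$.

In all cases, $D+\ell ke_S\le c\Delta$. Since $D/\ell=\eta\ell e_Sx$, the three cases with a budget also satisfy $e^{-\kappa k}D/\ell\le2\eta\Delta$.

Apply Proposition 1 with $A\Delta$ in place of $\Delta$, where $A$ is a large constant. Condition (4) holds, and the rate is at least $\mu(\theta(\Delta)-\ln A-c)$. In the cases with a budget, the mean interference is at most $\eta\mu/2$ per slot. By Markov's inequality, some codebook both meets the budget and has at most three times the ensemble's error probability. This argument holds for every $r$.

### B. Upper Bounds

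Let $\lambda=\theta(\Delta)+A$, where $A$ is a large constant. By (3), $\lambda\in[\ell/2,2\ell]$.

Consider a code with $N$ slots and message $W$. Let $\Pi_t$ consist of $W$, any encoder randomness, $E_t$, and everything that happened before slot $t$. Given $\Pi_t$, the slot is free with a probability $p\in\{p_{01},p_{11}\}$ that depends only on $C_{t-1}$. The outputs of a busy slot are independent of $\Pi_t$. Writing $\mathsf I$ for mutual information,
$$\mathsf I(W;Y^N,C^N)\le\sum_t\mathsf I(\Pi_t;Y_t\mid C_t)\le\sum_t\mathbb E[pI], \tag{14}$$
where $I$ is the divergence of Section V for the strategy determined by $\Pi_t$.

We claim that every admissible strategy satisfies
$$\Lambda\le\mu+\lambda e_S\mathbb E_1\nu+\frac{1-p}{\eta}\,\mathbb E_0s, \tag{15}$$
with the last term omitted for $R^S$.

Suppose that (15) holds, and substitute it into (14). The expected energy spent is at most $N\mu$. Under the budget, the expected emission in busy slots is at most $N\eta\mu$. Hence (14) is at most $N\mu(\lambda+3)$, and Fano's inequality gives the upper bound.

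It remains to prove (15) for $R^S$, $R_\eta$, and $R^N_\eta$. We have
$$Ke^{-\lambda}\le3e^{-A}\max\{\mu,D,\Delta_S\}.$$
We distinguish cases according to the largest term, taking $A$ large enough for all of them.

1) *The largest term is $\mu$.* Lemma 4a) gives $\Lambda\le\mu$.

2) *The largest term is $D$.* Then $\Lambda\le0$. This follows from Lemma 4b) if $r=1$, from Lemma 4c) if $D<40$, and from Lemma 4d) otherwise.

3) *The largest term is $\Delta_S=\ell e_S$, under Rule S.* Whether the slot begins with a sensing operation is determined by $\Pi_t$. So either the strategy never emits, or $\nu\ge1$ surely. Lemma 4a) gives $\Lambda\le\lambda e_S\mathbb E_1\nu$.

4) *The largest term is $\Delta_S=\ell e_S\ln(1+x)$.* Lemma 4b) or 4c) gives $\Lambda\le ce^{-A}\Delta_S\mathbb E_*f$. Apply Lemma 5 with $M=e^2\sqrt{1+x}$. Since $\sqrt{1+x}\,\ln(1+x)\le x$,
$$\Delta_S\,\mathbb E_*f\le\frac{2e^2}{\eta}\,\mathbb E_0s+c\,\ell e_S\mathbb E_1\nu.$$
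This yields (15), because $1-p\ge\min\{p_{00},p_{10}\}>0$.

5) *The largest term is $\Delta_S=\ell e_Sx=D/(\eta\ell)$, and the code never senses.* Lemma 5 with $\nu=0$ and $M=e^2$ gives $\Delta_S\mathbb E_*f\le2e^2\mathbb E_0s/\eta$. Conclude as in case 4.

Finally, $R_\eta^S\le\min\{R^S,R_\eta\}$ and $\ln(2+x)\le2\max\{1,\ln(1+x)\}$. The bound for $R^S_\eta$ therefore follows from those for $R^S$ and $R_\eta$. ■
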